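# Hedging Every Structured Concept Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give one online algorithm whose regret is within a factor $O(\ln^{3/2}d)$ of the minimax regret, for every class of concepts built from $d$ components and every number of trials. It runs in polynomial time given an offline optimizer for the class. Concepts may differ in size and may carry arbitrary known costs. The matching lower bound is a *coin rule*: on every class, tossing a biased coin to choose between two fixed loss vectors is as strong as any adversary, up to the same factor. The exponent $3/2$ in this rule cannot be lowered. Component Hedge, however it is tuned, misses the minimax regret on some graphs by a polynomial factor, which answers a question of Koolen, Warmuth and Kivinen. We also determine, up to logarithms, the regret in terms of a bound on the best concept's loss, whenever that bound is at least the diameter of the class. When the bound is zero, no oracle-efficient algorithm is near-optimal on all classes.

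## 1 Introduction

A structured concept is a subset of $d$ components, such as the edge set of a path, a cut or a matching. In each of $T$ trials a learner picks a concept from a fixed class. Every component then receives a loss in $[0,1]$, and the learner pays for the components it used. Its regret is its expected total loss minus the total loss $\ell^\star$ of the best concept.

Koolen, Warmuth and Kivinen [KWK10] introduced Component Hedge (CH) for this problem and proved it optimal on several highly symmetric classes. They asked whether CH is optimal for paths in every graph, and which relative entropy one should use in general. They also asked for a substitute for the *unit rule*, the description of the worst-case losses that yields the optimal algorithm for experts [AWY08]. We study the question behind all three: what is the optimal regret on a given class, and can one efficient algorithm always attain it?

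Up to logarithms this is easy when all concepts have the same size. Loss $1/2$ on every component makes all concepts tie, and fair coin tosses on the components that separate two distant concepts give a lower bound. Paths, cuts and covers do not have equal sizes, and then the answer changes polynomially. For a single edge in parallel with a path of $U$ edges, the regret for large $T$ is of order $\sqrt{UT}$ rather than $U\sqrt T$, because the long path can compete only if its losses are rare. In a general class the adversary must keep two concepts tied while preventing exponentially many others from undercutting both. It is not clear that distant concepts can be tied at all. For curved decision sets they cannot, and the regret may then be logarithmic [HLGS17].

Earlier optimality results avoid this difficulty. Audibert, Bubeck and Lugosi [ABL14] treat the worst class with a given concept size. Fan et al. [FMJ+25] show that Hedge is near-optimal on every class in a different game, where any signed losses are allowed that keep each concept's loss in $[-1,1]$. For centrally symmetric decision and loss sets, some regularizer is always near-optimal [SST11]. Gatmiry, Schneider and Jegelka [GSJ24] compute one in time exponential in $d$, and leave the asymmetric case open. In each of these settings all decisions tie at the center of the loss set.

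**Our contribution** We introduce *Centered Component Hedge* (CCH). It first solves one quadratic program, which decides for each component whether the relative entropy should measure its presence or its absence. It then runs a variant of CH with several learning rates per component. We prove that CCH is within $O(\ln^{3/2}d)$ of the minimax regret on every class and at every horizon.

The update combines known ingredients: the product update of [CBMS07], the weighted entropy of [BDHN19], and copies with different learning rates as in [KvE15, CLW21]. Reading the regret against i.i.d. losses as a gap in Jensen's inequality follows [AABR09]. The new parts are the centering and, above all, the lower bound. We show that whenever an optimal concept has many components of substantial loss, two distant concepts can be tied exactly. The proof uses integrality: a fractional optimal usage vector must be a mixture of different optimal concepts.

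**Paper outline** Section 2 defines CCH and derives the main theorem from two estimates. Section 3 gives applications, including a formula for the minimax regret. Section 4 proves the two estimates and shows that the coin rule is tight. Section 5 compares CCH with CH and treats bounds in terms of $\ell^\star$. Section 6 lists open problems.

## 2 Centered Component Hedge

**Prediction task** Fix $d\ge2$ and a nonempty class $\mathcal C\subseteq\{0,1\}^d$. We identify concepts with sets. Each concept has a known cost $c(C)\in\mathbb R$, and its loss in trial $t$ is $c(C)+C\cdot\ell^t$, where $\ell^t\in[0,1]^d$. The setting of [KWK10] is $c=0$. Write $L=\sum_t\ell^t$ and $\bar\ell=L/T$. Let $V_T$ be the minimax expected regret over $T$ trials. The signs $\lesssim$ and $\gtrsim$ hide absolute constants.

For a usage vector $w\in\operatorname{conv}(\mathcal C)$, let $c(w)$ be the least expected cost of a distribution on $\mathcal C$ with mean $w$. This function is convex and piecewise linear. Define
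$$\phi(m)=\min_{C\in\mathcal C}\big(c(C)+C\cdot m\big)=\min_{w\in\operatorname{conv}(\mathcal C)}\big(c(w)+w\cdot m\big).$$
The function $\phi$ is concave and nondecreasing, and $\ell^\star=T\phi(\bar\ell)$. We call the minimizers *$m$-optimal*. Every $m$-optimal usage vector is a mixture of $m$-optimal concepts.

We use two elementary facts. First, if $w$ is $m$-optimal and $w'$ is $m'$-optimal, then adding the two optimality inequalities gives
$$(m-m')\cdot(w-w')\le0.\tag{1}$$
Second, let $m\vee s$ denote the vector with entries $\max\{m_i,s\}$. If every $(m\vee s)$-optimal concept has at most $N(s)$ components, then $N(s)$ bounds the right derivative of $s\mapsto\phi(m\vee s)$. Hence
$$\phi(m\vee b)-\phi(m\vee a)\le\int_a^bN(s)\,ds\qquad(a\le b).\tag{2}$$

A *coin* consists of two vectors in $[0,1]^d$ and a bias $p$. In each trial, independently, it plays the first vector with probability $p$ and the second otherwise. If its mean is $m$, every learner has expected loss at least $\phi(m)$ per trial. So
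$$K_T:=\sup_{\text{coins}}\ T\big(\phi(m)-\mathbb E\,\phi(\bar\ell)\big)\ \le\ V_T .$$

**Theorem 1** *For every class, every cost function and every $T\ge1$, the regret of CCH on every loss sequence is $O(K_T\ln^{3/2}d)$. In particular, the coin rule holds:*
$$K_T\le V_T\lesssim K_T\ln^{3/2}d .$$

### 2.1 The algorithm

**Centering** To *flip* component $i$, add $C_i$ to the cost of each concept $C$, and then replace $C_i$ by $1-C_i$ and $\ell_i$ by $1-\ell_i$. This adds $1-\ell_i$ to the loss of every concept. It therefore preserves optimality, all regrets, $V_T$ and $K_T$.

Let $\varepsilon=2^{-10}$ and compute the *center*
$$w^\circ=\operatorname*{argmin}_{w\in\operatorname{conv}(\mathcal C)}\ c(w)+\sum_i\Big(\varepsilon w_i+\big(\tfrac12-\varepsilon\big)w_i^2\Big).$$
It is $m^\circ$-optimal for $m^\circ=\varepsilon\mathbf 1+(1-2\varepsilon)w^\circ$, and flips preserve this relation. Flip every component with $w_i^\circ>1/2$. We call the resulting class *centered*; it has $w_i^\circ\le1/2$ for all $i$. Components that no concept of the centered class uses are ignored. For the rest of this section the class is centered.

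**Prediction and update** Let $S=T(\phi(\mathbf 1)-\phi(\mathbf 0))$. If $S<1$, CCH always predicts with a $\mathbf 1$-optimal concept, and its regret is at most $S$. Otherwise set
$$J=\lceil\log_2d\rceil,\qquad \Lambda=\ln\big(d(J+1)\big),\qquad \eta_j=\min\Big\{\tfrac12,\ 2^j\sqrt{\Lambda/S}\Big\}\quad(0\le j\le J).$$
CCH splits the usage of each component among these rates. For $z\in\mathbb R_+^{d\times(J+1)}$ let $w(z)_i=\sum_jz_{ij}$, and let $Z=\{z\ge0:w(z)\in\operatorname{conv}(\mathcal C)\}$. Define
$$D(z\|z')=\sum_{i,j}\frac1{\eta_j}\Big(z_{ij}\ln\frac{z_{ij}}{z'_{ij}}+z'_{ij}-z_{ij}\Big).$$
Start from $\widehat z^{\,0}_{ij}=e^{-\Lambda}$. In trial $t$ compute
$$z^t=\operatorname*{argmin}_{z\in Z}\ t\,c(w(z))+D(z\|\widehat z^{\,t-1}),\tag{3}$$
and sample a concept from a cheapest distribution with mean $w^t=w(z^t)$. Then update
$$\widehat z^{\,t}_{ij}=\widehat z^{\,t-1}_{ij}\,(1-\eta_j\ell^t_i).$$

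**Efficiency** Suppose an oracle returns a minimizer of $c(C)+C\cdot\theta$, with its rational cost, for any given $\theta$. The ellipsoid method then solves the convex programs above to any accuracy and decomposes their solutions into concepts, in polynomial time [GLS88]. We analyze exact solutions. Program (3) is strongly convex and does not involve earlier solutions, so rounding errors do not propagate. An error of $1/6$ per coordinate in the center only changes a constant in (7) below.

When $c=0$, an oracle for $\theta\ge0$ suffices. Add all supersets of concepts to the class, which changes neither $V_T$ nor $K_T$. To optimize over the larger class, call the oracle on $\theta\vee0$ and add the components of negative weight. To predict, replace the sampled set by an original concept inside it. Thus CCH is efficient for paths in graphs with cycles, and for cuts.

### 2.2 Regret bounds

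**Lemma 2** *Let $S\ge1$, and let $C$ be a concept with $L_i\le S$ for all $i\in C$. The expected total loss of CCH exceeds that of $C$ by at most*
$$3\sum_{i\in C}\sqrt{\Lambda L_i}+2\Lambda|C|+3\sqrt{\Lambda S}.$$

**Proof:** Let $P_t(z)=t\,c(w(z))+D(z\|\widehat z^{\,t})-\sum_{i,j}\widehat z^{\,t}_{ij}/\eta_j$. Then
$$P_t(z)=P_{t-1}(z)+c(w(z))+\sum_{i,j}\frac{z_{ij}}{\eta_j}\ln\frac1{1-\eta_j\ell_i^t}.$$
The point $z^t$ minimizes the sum of the first two terms. By first-order optimality, this sum is at least $P_{t-1}(z^t)+c(w^t)+D(z\|z^t)$. With $z'_{ij}=z^t_{ij}(1-\eta_j\ell^t_i)$ we have
$$D(z\|z^t)+\sum_{i,j}\frac{z_{ij}}{\eta_j}\ln\frac1{1-\eta_j\ell_i^t}=D(z\|z')+w^t\cdot\ell^t\ge w^t\cdot\ell^t.$$
So $\min_ZP_t\ge\min_ZP_{t-1}+c(w^t)+w^t\cdot\ell^t$. Also $\min_ZP_0\ge-1/\eta_0\ge-2\sqrt S$. The total loss of CCH is therefore at most $\min_ZP_T+2\sqrt S$.

For $i\in C$ let $j(i)$ be the largest $j\le J$ with $4^jL_i\le S$. Evaluate $P_T$ at the point with $z_{i,j(i)}=1$ for $i\in C$ and zeros elsewhere. Since $-\ln(1-x)\le x+x^2$ on $[0,\frac12]$,
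$$\min_ZP_T\le Tc(C)+C\cdot L+\sum_{i\in C}\Big(\frac\Lambda{\eta_{j(i)}}+\eta_{j(i)}L_i\Big).$$
The choice of $j(i)$ gives $\eta_{j(i)}L_i\le\sqrt{\Lambda L_i}$ and $\Lambda/\eta_{j(i)}\le2\Lambda+2\sqrt{\Lambda L_i}+\sqrt{\Lambda S}/d$. Summing over $i\in C$ proves the claim. ■

The best concept may be too large for this bound to be useful. We compare instead with an $m$-optimal concept $C$ for $m=\bar\ell\vee\frac1T$. It satisfies $C\cdot m=\phi(m)-c(C)\le S/T$, so Lemma 2 applies. For $S\ge1$ we obtain
$$\text{regret}\le T\big(\phi(m)-\phi(\bar\ell)\big)+3\sqrt\Lambda\sum_{i\in C}\sqrt{Tm_i}+2\Lambda|C|+3\sqrt{\Lambda S}.\tag{4}$$

Each of these terms is controlled by $K_T$. The key quantity is
$$\gamma=\sup\ \sqrt\mu\ \big|\{i\in C:m_i\ge\mu\}\big|,$$
where the supremum is over $\mu\in[\frac1T,1]$, $m\in[0,1]^d$ and $m$-optimal concepts $C$.

**Theorem 3** *Let the class be centered and let $T\ge2^{10}$. Then for all $m\in[0,1]^d$ and $\lambda\in[\frac1T,1]$,*
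$$\phi(m\vee\lambda)-\phi(m)\le2\gamma\sqrt\lambda+4K_T/T.\tag{5}$$
*Moreover,*
$$\gamma\sqrt T\lesssim K_T.\tag{6}$$

We prove this in Section 4.

**Proof of Theorem 1:** First let $T\ge2^{10}$. By (5) and (6), the first term of (4) is $O(K_T)$. All entries of $m$ are at least $1/T$, so $|C|\le\gamma\sqrt T\lesssim K_T$. The $k$th largest entry of $m$ on $C$ is at most $\gamma^2/k^2$, so
$$\sum_{i\in C}\sqrt{Tm_i}\le\gamma\sqrt T\,(1+\ln d)\lesssim K_T\ln d.$$

To bound $S$, let $\lambda=\min\{1,(S+1)/T\}$. A $\lambda\mathbf 1$-optimal concept has at most $S/(T\lambda)$ components, so it is empty if $\lambda<1$. Thus $\phi(\lambda\mathbf 1)=\phi(\mathbf 1)$ in all cases. Now (5) with $m=\mathbf 0$ and (6) give $S\lesssim K_T\sqrt{S+1}$, that is, $\min\{S,\sqrt S\}\lesssim K_T$. This bounds the last term of (4), and also the regret when $S<1$. Since $\Lambda\lesssim\ln d$, the claim follows.

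For $T<T_0=2^{10}$, run CCH with horizon $T_0$. Padding a loss sequence with copies of $\bar\ell$ cannot decrease the regret, so the regret is $O(K_{T_0}\ln^{3/2}d)$. Jensen's inequality, applied to random subsamples of size $T$, gives $K_{T_0}/T_0\le K_T/T$. ■

## 3 Applications

### 3.1 A formula for the minimax regret

For a centered class let
$$G_T=\max_{m,C}\ \sum_{i\in C}\min\big\{Tm_i,\sqrt{Tm_i}\big\},$$
where $m$ ranges over $[0,1]^d$ and $C$ over the $m$-optimal concepts. This quantity involves only the offline problem.

**Corollary 4** *For $T\ge2^{10}$ we have $G_T/\ln d\lesssim V_T\lesssim G_T\ln^{3/2}d$.*

**Proof:** Let $C$ be $m$-optimal. As above, its components with $m_i\ge1/T$ contribute $O(K_T\ln d)$ to $G_T$. Let $m'$ be $m$ with the entries below $1/T$ set to zero. The other components of $C$ contribute at most $T(\phi(m)-\phi(m'))$. This is $O(K_T)$ by Theorem 3, because $m\le m'\vee\frac1T$.

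Conversely, an $(m\vee s)$-optimal concept has at most $\min\{d,\lfloor G_T/\min\{Ts,\sqrt{Ts}\}\rfloor\}$ components. By (2), the first term of (4) is at most $G_T(1+\ln d)$, and $S\le G_T(1+\ln d)+2G_T^2$. Hence $\min\{S,\sqrt S\}\lesssim G_T\ln d$. Finally, both $|C|$ and the sum in (4) are at most $G_T$. ■

### 3.2 Gains and unequal loss ranges

Suppose component $i$ has loss range $[a_i,a_i+k_i]$, where $a_i$ is real and $k_i$ is a positive integer. Move $a_i$ into the cost and replace the component by $k_i$ copies. The game is unchanged, so Theorem 1 holds with $\sum_ik_i$ in place of $d$. This covers gains, signed losses, and any mixture of these with ordinary losses.

### 3.3 Paths

Theorem 1 and Corollary 4 apply to the source-sink paths of every directed graph. As an example, take any graph that has a direct edge from source to sink. Let $P$ be the length of its longest simple source-sink path. For $T\ge P\ge2^{11}$ we claim
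$$\sqrt{PT}\lesssim V_T\lesssim\sqrt{PT}\,\ln d .$$

For the upper bound we recall the guarantee of [KWK10], where $\triangle$ is the unnormalized relative entropy:
$$\mathbb E[\ell_{\rm CH}]\le\frac{\triangle(C\|w^0)+\eta\,C\cdot L}{1-e^{-\eta}}\qquad\text{for all }C\in\mathcal C.\tag{CH}$$
A prior $w^0$ outside the hull is projected first. Take $w^0=\mathbf 1/d$, so that $\triangle(C\|w^0)\le P\ln d+1$, and tune $\eta$ using $\ell^\star\le T$.

For the lower bound, comparing the center with the direct edge gives $\varepsilon\|w^\circ\|_1\le1/2$. So at most $2^{10}$ edges are flipped. A longest path is optimal when its edges have mean loss $1/P$ and all others have mean loss $1$. Hence $\gamma\ge\sqrt P/2$, and (6) gives the claim.

For every $\delta>0$ it is NP-hard to approximate the longest path in an $n$-node digraph of bounded outdegree within $n^{1-\delta}$ [BHK04]. Attach to such a graph a source and a sink joined to all nodes and to each other. It follows that approximating $V_T$ within $d^{1/2-\delta}$ is NP-hard. So CCH comes within logarithms of a value that cannot itself be estimated efficiently unless P = NP.

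## 4 Lower bounds

We first turn ties into coins, and then construct ties. Write $\kappa=K_T/\sqrt T$.

### 4.1 From ties to coins

**Lemma 5** *Let $w$ be $m$-optimal and $p\in[\frac1T,\frac12]$. Let $h\ge0$ be a vector such that $m-ph$ and $m+(1-p)h$ lie in $[0,1]^d$. Then some coin forces expected regret at least*
$$\frac{\sqrt{pT}}7\sum_ih_iw_i(1-w_i),$$
*and all its loss sequences have $\ell^\star\le T\phi(m)$.*

**Proof:** Draw $C$ and $C'$ independently from a mixture of $m$-optimal concepts with mean $w$. The expectation of $a=\sum_{i\in C\setminus C'}h_i$ is $\sum_ih_iw_i(1-w_i)$. Fix a pair for which $a$ is at least this large, and set $h$ to zero outside $C\setminus C'$.

The coin plays $m+(1-p)h$ with probability $p$, and $m-ph$ otherwise. Let $X$ be the number of trials of the first kind, minus $pT$. The total loss of $C'$ is $T\phi(m)$ and that of $C$ is $T\phi(m)+aX$. Hence $T(\phi(m)-\mathbb E\phi(\bar\ell))\ge a\,\mathbb E|X|/2$.

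Let $\sigma^2=Tp(1-p)\ge1/2$. Then $\mathbb EX^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge\sigma^3/\sqrt{\mathbb EX^4}\ge\sqrt{pT/10}$. ■

Apply the lemma to the center of a centered class, with $p=1/2$ and $h=2\varepsilon\mathbf 1$. Since $1-w_i^\circ\ge1/2$, we get
$$\|w^\circ\|_1\le10\kappa/\varepsilon.\tag{7}$$

### 4.2 Constructing ties

To obtain fractional optima, we make the mean loss of a component proportional to its own usage. Fix a vector $m$ and a set $I$ of components. For $s>0$ let $y^s$ minimize
$$c(y)+\sum_{i\notin I}m_iy_i+\frac s2\sum_{i\in I}y_i^2\qquad\text{over }y\in\operatorname{conv}(\mathcal C).$$
Its coordinates in $I$ are unique. By first-order optimality it is $m^s$-optimal, where $m^s_i=sy^s_i$ on $I$ and $m^s_i=m_i$ elsewhere. Define
$$q(s)=\sum_{i\in I}(y_i^s)^2,\qquad H(s)=\sum_{i\in I}(y^s_i)^2(1-y^s_i).$$
The first-order condition is also sufficient. So if a concept containing $I$ is optimal when the entries of $m$ on $I$ are set to $s$, then $q(s)=|I|$.

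As $s$ grows, the usage of $I$ falls. The next lemma shows that it cannot fall without being fractional.

**Lemma 6** *For every $s>0$ we have $q(s/2)-q(s)\le12H(s)$.*

**Proof:** Restrict all vectors to $I$, and write $y=y^s$ and $v=y^{s/2}-y^s$. Inequality (1) for $m^s$ and $m^{s/2}$ reads $\frac s2(y-v)\cdot(-v)\le0$. Thus
$$\|v\|^2\le y\cdot v.$$
For each $i$ we have
$$y_iv_i-\tfrac12v_i^2\le2y_i^2(1-y_i).$$
For $y_i\le1/2$ this holds because the left side is at most $y_i^2/2$. For $y_i>1/2$ it holds because $v_i\le1-y_i$. Summing gives $y\cdot v\le\frac12y\cdot v+2H(s)$, so $y\cdot v\le4H(s)$. Finally, $q(s/2)-q(s)=2y\cdot v+\|v\|^2\le3\,y\cdot v$. ■

### 4.3 Proof of Theorem 3

**Proof of (5):** Let $m'=m\vee\frac1T$ and let $C'$ be $m'$-optimal. Consider the coin that plays $m+T(m'-m)\in[0,1]^d$ with probability $1/T$, and $m$ otherwise. Its mean is $m'$. The function
$$f(\ell)=\phi(m')+C'\cdot(\ell-m')-\phi(\ell)$$
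is nonnegative, and $\mathbb Ef(\bar\ell)\le K_T/T$. Since $\bar\ell=m$ with probability at least $(1-1/T)^T\ge1/4$, we have $f(m)\le4K_T/T$. Using $|C'|\le\gamma\sqrt T$,
$$\phi(m')-\phi(m)\le4K_T/T+|C'|/T\le4K_T/T+\gamma/\sqrt T.$$
For $s\ge1/T$ we may take $N(s)=\gamma/\sqrt s$ in (2). This gives $\phi(m\vee\lambda)-\phi(m')\le2\gamma(\sqrt\lambda-1/\sqrt T)$. Add the two bounds. ■

**Proof of (6):** Let $C$ be $m$-optimal with $m\in[0,1]^d$, let $\mu\in[\frac1T,1]$, and let $I=\{i\in C:m_i\ge\mu\}$. We show that
$$\sqrt\mu\,|I|\le\tfrac23\gamma+O(\kappa).\tag{8}$$
Since $\gamma\le d$ is finite, taking the supremum then gives $\gamma\lesssim\kappa$.

*Case $\mu\le1/16$.* Use the construction of Section 4.2. Lowering the losses of components of $C$ keeps $C$ optimal, so $q(\mu)=|I|$. For $s\in\{2\mu,4\mu,8\mu\}$, apply Lemma 5 to $y^s$ and $m^s$, with $p=s$ and with $h$ equal to $y^s$ on $I$ and zero elsewhere. This gives $H(s)\le7\kappa/\sqrt\mu$. By Lemma 6,
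$$|I|\le q(8\mu)+252\,\kappa/\sqrt\mu.$$

Coordinates with $y_i^{8\mu}<1/2$ contribute at most $|I|/4$ to $q(8\mu)$. The other coordinates in $I$ have $m_i^{8\mu}\ge4\mu$. Each $m^{8\mu}$-optimal concept contains at most $\gamma/(2\sqrt\mu)$ of them, and $y^{8\mu}$ is a mixture of such concepts. So they contribute at most $\gamma/(2\sqrt\mu)$. Altogether
$$\tfrac34\sqrt\mu\,|I|\le\gamma/2+252\kappa,$$
which gives (8).

*Case $\mu>1/16$.* There is now too little room to raise the losses, so we use the center. Let $m'=m-\frac\mu2\mathbf 1_I$ and $\widetilde m=m'\vee\varepsilon$, and let $A$ be an $\widetilde m$-optimal concept. Then
$$\phi(\widetilde m)\ge c(A)+A\cdot m'\ge\phi(m)-\tfrac\mu2|I\cap A|,\qquad\phi(m')\le\phi(m)-\tfrac\mu2|I|.$$
Subtract, and apply (5) with $\lambda=\varepsilon$:
$$\mu\,|I\setminus A|\le4\gamma\sqrt\varepsilon+8K_T/T\le\gamma/8+8\kappa.$$

Next apply (1) to $A$ and the center. Since $m^\circ=\varepsilon\mathbf 1+(1-2\varepsilon)w^\circ$,
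$$0\ge(\widetilde m-m^\circ)\cdot(A-w^\circ)\ge(\widetilde m-\varepsilon\mathbf 1)\cdot A-2\|w^\circ\|_1.$$
The vector $\widetilde m-\varepsilon\mathbf 1$ is nonnegative, and it is at least $\mu/4$ on $I$. By (7),
$$\mu\,|I\cap A|\le8\|w^\circ\|_1\le80\kappa/\varepsilon.$$
Hence $\sqrt\mu\,|I|\le4\mu|I|\le\gamma/2+O(\kappa)$, which again gives (8). ■

### 4.4 The coin rule is tight

**Proposition 7** *There are acyclic graphs with arbitrarily many edges $d$ whose path classes, with $c=0$, satisfy $V_T\gtrsim K_T\ln^{3/2}d$ for all large $T$.*

**Proof:** Put $n$ stages in series. Stage $k$ has one short path of $2^{n-k}$ edges in parallel with $2^n$ long paths of $2^{n+k}$ edges each. Then $\ln d=\Theta(n)$.

In every trial give loss $1$ to all edges of the short paths. For each long path of stage $k$ independently, give all its edges loss $1$ with probability $4^{-k}$, and loss $0$ otherwise. All paths of a stage have the same mean loss. By the central limit theorem, for large $T$ the best path of each stage beats that mean by $\gtrsim2^n\sqrt{nT}$ in expectation. So $V_T\gtrsim2^nn^{3/2}\sqrt T$.

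Now take any coin, labeled so that $p\le1/2$. Let $g_k(x)$ be the least average loss in stage $k$ when the first vector has frequency $x$. This function is concave and $2^{n+k}$-Lipschitz on $[0,1]$, with values in $[0,2^{n-k}]$. Therefore
$$g_k(p)-g_k(x)\le|x-p|\,\min\{2^{n+k},\,2^{n-k}/p\}.$$
The observed frequency satisfies $\mathbb E|x-p|\le\sqrt{p/T}$. So the value of the coin is at most
$$2^n\sqrt T\,\sum_k\min\Big\{2^k\sqrt p,\ \frac1{2^k\sqrt p}\Big\}\le4\cdot2^n\sqrt T.\qquad■$$

## 5 Comparison to other algorithms

In this section $c=0$ and classes are not centered. Besides $V_T$ we consider $V(B)$, the minimax regret over sequences of any length with $\ell^\star\le B$. This is the measure used in [KWK10].

### 5.1 Component Hedge is not optimal on all graphs

**Theorem 8** *There are acyclic graphs with arbitrarily many edges $d$ on which the worst-case regret of CH, for every prior and learning rate, is*

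*(a) $\gtrsim d^{1/4}\,V_T$ over $T$ trials, for every $T\ge d^{3/2}$;*

*(b) $\gtrsim(\sqrt d/\ln d)\,V(1)$ over sequences with $\ell^\star\le1$ (on a second family of graphs).*

**Proof:** Both graphs consist of stages in series, on which CH acts independently. CH never uses an edge of prior weight zero and can then be made to suffer regret $1$ per trial. So assume the prior is positive.

The first stage is a single edge in parallel with a path of $n^2$ edges. Let $p_t$ be the usage of the long path after $t$ trials. Summing the optimality conditions of the updates gives
$$n^2\ln\frac{p_t}{p_0}-\ln\frac{1-p_t}{1-p_0}=\eta\,(\text{loss of the edge}-\text{loss of the path}),$$
where losses are cumulative. If $p_0\le1/2$, give the single edge loss $1$ in every trial; then $p_t\le\frac12e^{\eta t/n^2}$. Otherwise give each edge of the long path loss $1/n^2$; then $p_t\ge\frac12e^{-\eta t/n^2}$. Either way one route has no loss, and CH loses $\gtrsim\min\{T,n^2/\eta\}$.

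(a) Append $n$ stages of two parallel edges. In each, put loss on the heavier edge until the weights are equal, using unit losses except in the last step. Then alternate unit losses between the two edges. Each full step of the first kind adds regret at least $1/2$, and each later pair of trials adds $\frac1{1+e^{-\eta}}-\frac12$. For $T\ge n^3$ the total regret is therefore
$$\gtrsim\min\{T,n^2/\eta\}+nT\min\{\eta,1\}\gtrsim n^{3/2}\sqrt T.$$
Tuning (CH) separately in each stage, with usage $1/2$ on every edge, shows $V_T\lesssim n\sqrt T$. Here $d=(n+1)^2$.

(b) Append instead one stage of $n$ parallel edges. If $\eta\le n$, the first stage already gives regret $\gtrsim n$. Otherwise sort the $n$ edges by decreasing prior weight and give edge $k$ loss $k/n$ once. Consecutive weights now differ by a factor of at least $e$. For $k=1,\dots,n-1$ in turn, give edge $k$ unit losses until its weight is negligible. Each edge has weight at least $1/2$ when its turn begins. So CH loses at least $(n-1)/2$, while $\ell^\star\le1$.

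A better learner uses the single edge of the first stage until its total loss exceeds $1$, and the long path afterwards. This costs at most $3$. In the second stage it runs Hedge with $\eta=1$. So $V(1)\lesssim\ln n$. ■

### 5.2 Regret in terms of the best loss

The failure in (b) is confined to small $B$. Let $r$ be the largest Hamming distance between two inclusion-minimal concepts, and assume $r\ge1$.

**Theorem 9** *For every class and every $B>0$,*
$$\min\{B,\sqrt{Br}\}/\ln d\ \lesssim\ V(B)\ \lesssim\ \sqrt{Br\ln d}+r\ln d.$$

**Proof:** For the upper bound, run CH on the vectors $(C,\mathbf 1-C)$, with zero loss on the second half. Fix a minimal concept. Give prior weight $1$ to the $d$ coordinates that its vector uses, and $1/d$ to the others. Every minimal concept then has relative entropy at most $r\ln d+1$ to the prior. Tune (CH).

For the lower bound, choose minimal concepts $C,C'$ such that $I=C\setminus C'$ has at least $r/2$ elements. Use Section 4.2 with $m=\mathbf 1-C$. Every other concept has a component outside $C$, so $q(1/|I|)=|I|$. Comparing the objective with its value at $C'$ gives $q(s)\le2d/s$. By Lemma 6, one of the first $\lceil\log_24d\rceil$ doublings of $1/|I|$ is a value $s$ with $H(s)\gtrsim|I|/\ln d$.

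Let $\nu=\max\{1,B/|I|\}$ and $p=\nu/T$, with $T$ large. As $c=0$, the vector $y^s$ is also optimal for $(p/s)m^s$. Apply Lemma 5 to this mean, with $h$ equal to $y^s$ on $I$ and zero elsewhere. The coin forces regret $H(s)\sqrt\nu/7$. Since $C$ has mean loss at most $p|I|$, it keeps $\ell^\star\le\nu|I|$. If $B<|I|$, multiply all losses by $B/|I|$. ■

So $V(B)=\sqrt{Br}$ up to logarithms whenever $B\ge r$. In contrast, Theorem 1 has no analogue at $B=0$. We prove this in the model where the class is known only through its optimizer, as in [HK16] for unstructured experts.

**Theorem 10** *Let $n,g\ge1$ and $d=2gn(n+1)$. Suppose an algorithm accesses the class only through at most $Q\le2^{g-5}$ calls to an optimizer for nonnegative weights. Then on some class over $d$ components, and some sequence with $\ell^\star=0$, its regret is at least $\frac n{64}V(0)$.*

With $Q$ calls the ratio is thus of order $\sqrt{d/\ln Q}$.

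**Proof:** Let $W=gn$. There are $n$ levels. Each has two bundles of $W$ components and $g$ pairs of single components. A word $(b,x)\in\{0,1\}\times\{0,1\}^g$ selects one bundle and one component of each pair. Level $j$ has a uniformly random secret word $(b_j,x_j)$. A concept of *depth* $j\le n$ consists of the secret words of the levels before $j$ and any word with $x\ne x_j$ at level $j$. One more concept, of depth $n+1$, consists of all secret words.

*Upper bound on $V(0)$.* Call a concept alive if it has had no loss. Predict with an alive concept of least depth $j$, using bundle $b_j$ if possible. Each single component is paid for at most once, for a total of at most $2W$. The bundles before level $j$ lie in all alive concepts, so they receive no loss. If our bundle at level $j$ receives loss, then bundle $b_j$ has now had loss, and no deeper concept is alive. So bundles cost at most $2W$, and $V(0)\le4W$.

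*The losses.* Play $T=nW$ trials, divided into phases. In phase $j\le n$, the non-secret components of the levels before $j$ have loss $1$. In each trial, with probability $1/W$, those of level $j$ also have loss $1$ and the phase ends. All other losses are zero, so $\ell^\star=0$.

*The oracle.* Break ties toward smaller depth, and then lexicographically. For a query in phase $j$, let $(b,x)$ be the first cheapest word at level $j$. If $x\ne x_j$, the concept ending in this word is at least as cheap as every deeper one. The answer is then determined by the query and the earlier secrets.

Consider the simulated run that answers every query as if $x\ne x_j$. During phase $j$ its history is independent of $(b_j,x_j)$. Hence it differs from the real run with probability at most $Q2^{-g}\le1/32$.

*The regret.* In a trial of phase $j\le n$, charge the algorithm the loss of its bundle at level $j$, or $1$ if it uses none. In the real run this is at most its actual loss. In the simulated run each such trial has expected charge at least $1/2$. By Markov's inequality, with probability at least $1/2$ there are at least $T/2$ such trials. So the expected simulated charge is at least $T/8$. The total charge never exceeds $2T$. The real expected loss is therefore at least $T/8-2T/32=nW/16$. ■

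## 6 Conclusion

Centered Component Hedge turns an offline optimizer into an online algorithm that is minimax optimal within $O(\ln^{3/2}d)$, on every concept class and at every horizon. The coin rule takes over the role of the unit rule: two loss vectors and one bias describe a near-worst adversary for any class.

**Open problems** Our guarantee is not within a constant factor, and Proposition 7 shows that comparison with coins cannot improve it. Richer adversaries might. For $B<r$ the bounds of Theorem 9 do not match, and Theorem 10 leaves open whether shortest paths in explicitly given graphs are also hard in that range. The lower bound uses integrality, and we do not know the right statement for general convex decision sets. Finally, we rely on the ellipsoid method and have not optimized constants. Fast implementations for paths and cuts remain to be found.
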